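# Weak Private Information Retrieval with Fixed-Length Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In weak private information retrieval (WPIR), a client fetches one of $M$ files from $N$ servers and tolerates a leakage $\rho$ about its choice in return for a smaller download. Known multi-server trade-offs concern the average download. We ask what leakage buys when all answers must have the same fixed length. We consider one-round zero-error schemes, linear or not, for replicated servers, $(N,K)$-MDS-coded servers, and replicated servers with $T$-collusion, where $K,T<N$.

Under maximal leakage $\rho=\log(M/m)$, with $m$ an integer, the capacity in each setup is exactly the perfect-privacy capacity for $m$ files. It is attained by a Sun-Jafar-type scheme of Anand, Seshadri, Krishnan and Kurri. For all other $\rho\in[0,\log M]$ we determine this effective number of files to within one. If only the worst-case total download is constrained, we determine it to within a constant independent of $M$ and $\rho$.

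Under a fixed mutual information leakage $\rho>0$ and without collusion, we determine the effective number of files up to $o(M)$ by a single-letter formula. This requires a new scheme. For $N=2T\ge4$ and large $M$, we deduce that $T$-collusion and $(N,T)$-MDS coding have different fixed-length capacities under this metric.

## I. Introduction

Private information retrieval (PIR) lets a client read one of $M$ files from $N$ servers without revealing which one. The *rate* of a scheme is the file size divided by the download, and the *capacity* is the supremum of the rates. In three basic setups the capacity is $1/d(M)$, where

$$d(m)\triangleq\frac{1-\alpha^m}{1-\alpha}.\tag{1}$$

Here $\alpha=1/N$ for replicated servers that do not collude [3], $\alpha=T/N$ when any $T$ replicated servers may collude [4], and $\alpha=K/N$ for non-colluding servers that store an $(N,K)$ MDS code [5].

Weak PIR (WPIR) allows some leakage about the desired index, usually measured by mutual information or by maximal leakage [15]. Trade-offs between leakage and average download were obtained in [6]–[9], mostly from the variable-length scheme of Tian, Sun and Chen [12]. Anand et al. [1] start instead from the schemes of [3]–[5]. Their client draws a number $M'$, picks $M'$ undesired files at random, and runs a perfectly private scheme on these and the desired file. The trade-offs in [1] use only $M'\in\{0,M-1\}$. The sequel [2] shows that, within this family, the intermediate values do not help the average download when $\alpha$ is below a threshold.

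As noted in [1], the Sun-Jafar scheme differs from that of [12] in having answers of fixed length. This property matters when each link has a deadline, or when answer sizes are visible to outsiders. The trade-offs of [1] give it up, since their whole gain comes from an occasional direct download. We ask how much of the gain survives when the property is kept.

The closest earlier work is by Sun and Jafar [10], who study the fixed-length model under the name $\mathrm{PIR}_{\max}$. They show that the collusion-free replicated capacity remains $1/d(M)$ if privacy is relaxed to the requirement that no query rules out any file. That result does not apply under a leakage budget, which lets queries rule files out. For a single server, Lin et al. [11] found the WPIR capacity, which is $1/m$ at leakage $\log(M/m)$. To our knowledge, the multi-server fixed-length capacity has not been studied under either leakage metric.

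We express a capacity as $1/d(m)$ and call the real number $m$ the *effective number of files*. Our contributions are organized as follows.

In Section III we treat non-colluding servers, replicated or MDS-coded. The expression $\log(M\,\mathbb E[1/(M'+1)])$, found in [1] as the maximal leakage of particular schemes, turns out to have an analogue that bounds the leakage of *every* scheme from below (Theorem 1). Consequently, the effective number of files under maximal leakage $\rho\le\log M$ lies between $M2^{-\rho}$ and $\lceil M2^{-\rho}\rceil$ (Theorem 2). Each intermediate value of $M'$ thus gives a capacity-achieving fixed-length scheme. No converse for the average download, such as those of [6], can imply this, because for fixed $\rho>0$ the average download in [1] corresponds to only $O(\log M)$ files.

Under a fixed mutual information leakage $\rho>0$, the effective number is $M\Psi_{N,K}(2^{-\rho})+o(M)$, where $\Psi_{N,K}$ is a single-letter function with $0<\Psi_{N,K}(x)<x$ on $(0,1)$ (Theorem 3). For two replicated servers it is

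$$M\,h\!\left(\frac{1-\sqrt{1-4^{-\rho}}}{2}\right)+o(M).$$

In Section IV-A we extend the maximal leakage results and the mutual information converse to $T$-collusion (Theorem 4). The formulas in [1] for collusion and for coding coincide when $T=K$. We show that this coincidence fails for the fixed-length capacities under mutual information when $N=2T\geq 4$, $\rho>0$ and $M$ is large (Theorem 5). In Section IV-B we allow unequal answers and bound the distribution of the total download under maximal leakage (Theorem 6).

*Notation:* We write $[a:b]=\{a,\dots,b\}$ and $X_S=(X_i:i\in S)$. The logarithm $\log$ is binary and $\ln$ is natural. The binary entropy function is $h$, and $\mathrm{KL}$ is relative entropy.

## II. System Model and Preliminaries

The files $W_1,\dots,W_M$ are independent and uniform on a common finite set, whose size the scheme may choose. Lengths, and entropies of files and answers, are measured in units of one file, so $H(W_k)=1$. Leakage is measured in bits. There are two storage models.

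- *Collusion-free setup, $\alpha=K/N$ with $1\le K<N$.* Each file is a $\lambda\times K$ matrix over a finite field. Every row is encoded by the same linear $(N,K)$ MDS code, and server $l\in[1:N]$ stores coordinate $l$ of each codeword. Replication is the case $K=1$.
- *$T$-collusion setup, $\alpha=T/N$ with $1\le T<N$.* Every server stores all files.

The desired index $\theta$ is uniform on $[1:M]$. The client sends queries $Q=(Q_1,\dots,Q_N)$ from finite sets, and $(\theta,Q)$ is independent of the files. Server $l$ returns a function $A_l$ of its query and its storage. The length $\ell_l$ of this answer is determined by $Q_l$. The client must recover $W_\theta$ from $(\theta,Q,A_{[1:N]})$ without error.

An *observer* is a single server in the first setup and a set of $T$ servers in the second. Its *view* $V$ consists of the queries it receives.

**Definition 1** ([1], [6], [7]). The metric $\rho^{\mathsf{MIL}}$ is the average of $I(\theta;V)$ over all observers. The metric $\rho^{\mathsf{MaxL}}$ is the maximum over all observers of $\log\sum_v\max_k\mathsf P_{V|\theta}(v|k)$.

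Define the random variables

$$D\triangleq\sum_l\ell_l,\qquad D_{\max}\triangleq N\max_l\ell_l .$$

Correctness gives $1\le D\le D_{\max}$. Extend (1) to real $m$. Let $\mu(y)=d^{-1}(y)$ for $1\le y<1/(1-\alpha)$, and $\mu(y)=\infty$ for $y\ge1/(1-\alpha)$.

**Definition 2.** The effective number of files $m^{\mathsf{MaxL}}(\rho)$ is the infimum of the real numbers $j\ge1$ for which some scheme has $\rho^{\mathsf{MaxL}}\le\rho$ and $D_{\max}\le d(j)$ with probability one. We define $m^{\mathsf{MIL}}(\rho)$ likewise.

Short answers can be padded. Hence the capacities with answers of one fixed length are $1/d(m^{\mathsf{MaxL}}(\rho))$ and $1/d(m^{\mathsf{MIL}}(\rho))$.

### A. Summary of the Sun-Jafar-type schemes [1]

For each integer $m\ge2$, the schemes of [3]–[5] retrieve one of $m$ files in their respective setups. They download exactly $d(m)/N$ from every server, and the law of each observer's view does not depend on which of the $m$ files is wanted. For $m=1$, the same holds if an equal share of the file is downloaded from each server.

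The client of [1] draws $M'$ from a distribution $\mathsf P_{M'}$ on $[0:M-1]$. It forms a set $U$ consisting of $\theta$ and $M'$ other uniformly chosen indices, and runs the above scheme on $U$. One file size serves all values of $M'$. We make a single change: when $M'=0$ we spread the download evenly, whereas [1] uses one server, or $K$ servers under coding. We call the result the *balanced* scheme.

**Observation 1.** The balanced scheme has $D=D_{\max}=d(M'+1)$ and

$$2^{\rho^{\mathsf{MaxL}}}\le M\,\mathbb E\!\left[\frac1{M'+1}\right].$$

Indeed, $\theta-U-V$ is a Markov chain, so the left side is at most $\sum_u\max_k\mathsf P_{U|\theta}(u|k)=\sum_m\mathsf P_{M'}(m-1)\binom Mm/\binom{M-1}{m-1}$. For $\mathsf P_{M'}(0)=0$, this leakage is computed in [1, Lemmas 2, 4 and 6].

### B. Two elementary tools

A *score of budget $B$* assigns to each view $v$ numbers $g_v(1),\dots,g_v(M)\ge0$ with sum at most $B$. For any observer and any such score,

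$$\mathbb E[g_V(\theta)]=\frac1M\sum_v\sum_k\mathsf P_{V|\theta}(v|k)\,g_v(k)\le\frac{B\,2^{\rho^{\mathsf{MaxL}}}}{M}.\tag{2}$$

This is the usual interpretation of maximal leakage through guessing [15].

Next, let $a_1,\dots,a_N\in[0:b]$ have sum $Kb$. Consecutive arcs of these lengths on a cycle of $b$ points cover every point exactly $K$ times. Apply a uniformly random permutation to the points. The resulting sets still cover every point $K$ times, and each is uniform among the sets of its size. We call them a *random $K$-fold cover*.

## III. Fixed-Length WPIR for the Collusion-Free Scenario

We first give the scheme needed under mutual information leakage. We then prove converses for arbitrary schemes and compare the two sides.

### A. A WPIR scheme with graded participation

In the schemes of [1], an undesired file takes part either fully or not at all. Here each file takes part to a chosen degree, and for the desired file this degree varies across servers. The use of absent symbols comes from [12] and its coded versions [13], [14]. Enumerating patterns of presence to obtain fixed lengths is in the spirit of [3], [10].

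Let $b$ be a multiple of $N$. A *level* is an element of $\{1/b,2/b,\dots,1\}$. Define the set of *slots* and the number of rows by

$$\Omega=[1:K^2]\times[1:b]^M,\qquad \lambda=K(N-K)b^M .$$

A file then has $K\lambda=(N-K)|\Omega|$ symbols.

*1) Query generation.* The client chooses a level $Y_{l,k}$ for every server $l$ and file $k$, subject to two conditions:

- for $k\ne\theta$, the level $Y_{l,k}$ does not depend on $l$;
- $\sum_lY_{l,\theta}=K$.

The distribution of the levels is a design parameter. The client then performs two steps, with fresh randomness for each draw.

*Step 1.* For each $k\ne\theta$, draw uniform subsets $Z_{l,k},Z'_{l,k}\subseteq[1:b]$ of sizes $bY_{l,k}$ and $b\alpha$, using the same pair for all servers. For $k=\theta$, draw $(Z_{l,\theta})_l$ and $(Z'_{l,\theta})_l$ as random $K$-fold covers with sizes $bY_{l,\theta}$ and $b\alpha$.

File $k$ is *absent* from slot $(t,z)$ at server $l$ if $t=1$ and $z_k\in Z_{l,k}$, or if $t>1$ and $z_k\in Z'_{l,k}$. Otherwise it is *present*. Since $K^2-1\le(K-1)N$, the number of slots in which it is present is

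$$b^M\big[1-Y_{l,k}+(K^2-1)(1-\alpha)\big]\le b^M\big[1+(K-1)(N-K)\big]\le\lambda.\tag{3}$$

The slots with $t>1$ serve only to ensure (3).

*Step 2.* For each $k\ne\theta$, map the slots in which file $k$ is present to rows by a uniform injection, the same for all servers. This is possible by (3).

In every slot, file $\theta$ is present at exactly $N-K$ servers. Its $N$ counts in (3) therefore sum to $K\lambda$. Draw a random $K$-fold cover of $[1:\lambda]$ with these sizes. At each server, map the slots in which file $\theta$ is present onto that server's set of rows by a uniform bijection.

The query $Q_l$ lists the two sets and the row map of every file at server $l$.

*2) Server responses.* For each slot in which some file is present, the server returns the sum of its coded symbols of the assigned rows. It returns nothing for the other slots.

### B. Correctness, rate and privacy

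**Lemma 1.** The scheme is correct. For every server $l$, with $Y_l=(Y_{l,k})_k$, we have $I(\theta;Q_l)\le I(\theta;Y_l)$ and

$$N\ell_l\le d\!\left(\frac{2\log K+\sum_k\log(1/Y_{l,k})}{\log(1/\alpha)}\right).\tag{4}$$

*Proof.* Fix a slot, and read an omitted response as zero. The contributions of the undesired files at the $N$ servers form a codeword of the storage code. The $K$ servers at which file $\theta$ is absent reveal $K$ of its coordinates, and hence all of it. Subtraction gives the desired coded symbols at the other servers. By Step 2, every row of $W_\theta$ is obtained at $K$ distinct servers, so it can be decoded.

At server $l$, exactly $b^M\prod_kY_{l,k}$ slots with $t=1$ are empty. Thus $\ell_l\le(1-K^{-2}\prod_kY_{l,k})/(N-K)$, which is (4).

Given $\theta$ and all levels, the parts of $Q_l$ belonging to different files are independent. Each consists of two independent uniform sets, with sizes determined by $Y_l$, and a uniform injection. This holds for file $\theta$ too. Hence $\theta-Y_l-Q_l$ is a Markov chain. ∎

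### C. Lower bounds on the privacy metrics of arbitrary schemes

Fix any correct scheme. To a query $v$ of server $l$ we attach the *profile*

$$f_{l,v}(k)\triangleq1-(N-K)\,H(A_l\mid W_{[1:k]},Q_l=v),\qquad k\in[0:M].$$

It is nondecreasing in $k$, and $f_{l,v}(M)=1$. An *outcome* is a pair $(k,q)$ with $\Pr(\theta=k,Q=q)>0$. Given an outcome, we abbreviate $f_l=f_{l,q_l}$, $x_l=f_l(k-1)$ and $y_l=f_l(k)$.

**Claim 1.** Every outcome satisfies the following.

1. $\min_lf_l(0)\ge1-(1-\alpha)D_{\max}$ and $\frac1N\sum_lf_l(0)\ge1-(1-\alpha)D$.
2. $\sum_{l=1}^Nx_l\le\sum_{l\in S}y_l$ for every set $S$ of $K$ servers.
3. If all $x_l$ are positive, then $\sum_lx_l/y_l\le K$, and hence $\frac1N\sum_l\log(y_l/x_l)\ge\log(1/\alpha)$.

*Proof.* Part 1 follows from $H(A_l\mid Q_l=q_l)\le\ell_l$.

Part 2 restates the basic step of the converses in [3], [5], [10]. Condition on the outcome, which does not affect the files. Since the answers determine $W_k$,

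$$\sum_lH(A_l|W_{[1:k-1]})\ge H(A_{[1:N]}|W_{[1:k-1]})=1+H(A_{[1:N]}|W_{[1:k]})\ge1+\sum_{l\in S}H(A_l|W_{[1:k]}).$$

The last step holds because, by the MDS property, the contents of $K$ servers are independent given $W_{[1:k]}$. Multiplying by $N-K$ gives part 2.

For part 3, order the servers so that $y_1\le\dots\le y_N$, and put $r_l=x_l/y_l\in(0,1]$. Part 2 with $S=[1:K]$ gives

$$y_K\sum_{l>K}r_l\le\sum_{l>K}x_l\le\sum_{l\le K}(y_l-x_l)\le y_K\sum_{l\le K}(1-r_l).$$

Thus $\sum_lr_l\le K$. The last assertion follows from the AM–GM inequality. ∎

For a profile with $f_{l,v}(0)>0$, define the increments

$$s_{l,v}(k)\triangleq\log\frac{f_{l,v}(k)}{f_{l,v}(k-1)}\ge0,\qquad\text{so that}\qquad\sum_{k=1}^Ms_{l,v}(k)=\log\frac1{f_{l,v}(0)}.\tag{5}$$

A short answer makes this sum small, while Claim 1 makes the increment at $\theta$ large on average over the servers. A server can therefore guess $\theta$ in proportion to its increments. This telescoping resembles the entropy proof of the hypercube edge-isoperimetric inequality, which is used for linear two-query locally decodable codes in [16].

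**Theorem 1.** Every scheme for the collusion-free setup, with answers of any lengths, satisfies

$$2^{\rho^{\mathsf{MaxL}}}\ge M\,\mathbb E\!\left[\frac1{\mu(D_{\max})}\right].\tag{6}$$

The balanced scheme attains equality for every distribution $\mathsf P_{M'}$.

*Proof.* Put $g_{l,v}(k)=s_{l,v}(k)/\log(1/f_{l,v}(0))$ if $0<f_{l,v}(0)<1$, and $g_{l,v}=0$ otherwise. By (5), this is a score of budget $1$.

Consider an outcome with $m=\mu(D_{\max})<\infty$. Part 1 of Claim 1 gives $f_l(0)\ge\alpha^m$ for all $l$. Therefore

$$g_{l,q_l}(k)\ge\frac{s_{l,q_l}(k)}{m\log(1/\alpha)},$$

where both sides vanish if $f_l(0)=1$. Part 3 now gives $\frac1N\sum_lg_{l,q_l}(k)\ge1/m$. This inequality is trivial when $m=\infty$. Taking expectations and applying (2) proves (6). The equality statement follows from Observation 1. ∎

To treat mutual information, call $(p,r)$ a *component* if $p$ is a positive probability vector on $[1:N]$, $r\in(0,1]^N$ and $\sum_lr_l\le K$. Put

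$$G(p)=N\Big(\prod_lp_l\Big)^{1/N},\qquad C(p,r)=\frac{\sum_lp_l\log(1/r_l)}{\log(1/\alpha)}.$$

For $x\in(0,1]$, define

$$\Psi_{N,K}(x)\triangleq\inf\Big\{\sum_iw_iC(p^i,r^i)\;:\;\sum_iw_i\le1,\ \sum_iw_iG(p^i)\ge x\Big\},\tag{7}$$

where the infimum is over finite families of components with weights $w_i>0$. This function does not depend on $M$.

**Lemma 2.** If a scheme has $\rho^{\mathsf{MIL}}\le\rho$ and $D_{\max}\le d(j)$ with probability one, then $j\ge M\Psi_{N,K}(2^{-\rho})$.

*Proof.* Every query of positive probability has $f_{l,v}(0)\ge\alpha^j$, so the sum in (5) is at most $j\log(1/\alpha)$. For each outcome $(k,q)$, put

$$u_l=\frac{\mathsf P_{Q_l}(q_l)}{\mathsf P_{Q_l|\theta}(q_l|k)},\qquad\bar u=\frac1N\sum_lu_l .$$

Associate with the outcome the vectors $p_l=u_l/(N\bar u)$ and $r_l=x_l/y_l$, and the weight $w=\bar u\Pr(\theta=k,Q=q)$. By Claim 1, $(p,r)$ is a component.

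For any function $\varphi\ge0$,

$$\mathbb E[u_l\,\varphi(\theta,Q_l)]\le\frac1M\sum_v\mathsf P_{Q_l}(v)\sum_k\varphi(k,v).$$

Taking $\varphi=1$ and averaging over $l$ gives $\sum w\le1$. Taking $\varphi(k,v)=s_{l,v}(k)$ gives $\sum wC(p,r)\le j/M$. Finally, $\mathbb E[\log u_l]=-I(\theta;Q_l)$, so Jensen's inequality gives

$$\sum wG(p)=\mathbb E\Big[\big(\textstyle\prod_lu_l\big)^{1/N}\Big]\ge2^{-\rho}.$$

The family is thus feasible in (7) for $x=2^{-\rho}$, with value at most $j/M$. ∎

**Lemma 3.** The function $\Psi=\Psi_{N,K}$ is nondecreasing and convex. It satisfies $x^N/e\le\Psi(x)<x$ on $(0,1)$, and $\Psi(x)/x\to0$ as $x\to0$. Moreover,

$$\Psi_{2,1}(x)=\Phi(x)\triangleq h\!\left(\frac{1-\sqrt{1-x^2}}2\right),\qquad\text{and}\qquad0\le\Phi'\le\log e\ \text{ on }(0,1).$$

*Proof.* Monotonicity is immediate. Convexity follows by merging two families with scaled weights.

By AM–GM, every component has $\sum_l\log(1/r_l)\ge N\log(1/\alpha)$, so $C\ge N\min_lp_l$. Applying AM–GM to the other $N-1$ entries of $p$ gives

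$$G^N\le(N\min_lp_l)\Big(\frac N{N-1}\Big)^{N-1}\le eC .$$

Jensen's inequality now yields $\Psi(x)\ge x^N/e$.

The component with $p$ uniform and all $r_l=\alpha$ shows that $\Psi(1)\le1$. The component $p=r=(1-(N-1)t,t,\dots,t)$ has $G=\Theta(t^{1-1/N})$ and $C=O(t\log(1/t))$ as $t\to0$. Hence $\Psi(x)/x\to0$, and convexity gives $\Psi(x)<x$ on all of $(0,1)$.

Now let $(N,K)=(2,1)$ and $p=(t,1-t)$. Then $G=2\sqrt{t(1-t)}$, and Gibbs' inequality gives $\min_rC=h(t)=\Phi(G)$. Substituting $x=1/\cosh z$ with $z>0$ gives $\Phi'(x)=(z/\sinh z)\log e$. This lies in $[0,\log e]$ and increases with $x$. Thus $\Phi$ is increasing and convex with $\Phi(0)=0$. By Jensen's inequality, a single component of weight one is optimal in (7). ∎

### D. Rate-privacy trade-offs

**Theorem 2.** In the collusion-free setup, for $0\le\rho\le\log M$,

$$M2^{-\rho}\le m^{\mathsf{MaxL}}(\rho)\le\lceil M2^{-\rho}\rceil .$$

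In particular, for each $m\in[1:M]$, the fixed-length capacity under maximal leakage $\log(M/m)$ is exactly $(1+\alpha+\dots+\alpha^{m-1})^{-1}$.

*Proof.* If $D_{\max}\le d(j)$ always, then (6) gives $2^\rho\ge M/j$. For the upper bound, use Observation 1 with $M'+1=\lceil M2^{-\rho}\rceil$. ∎

**Remark 1.** The upper bound need not be tight when $M2^{-\rho}$ is not an integer. Let two replicated servers hold the files $(a_1,a_2,a_3)$ and $(b_1,b_2,b_3)$. A random server returns $(a_1,b_1)$. The other returns $(a_2,a_3+b_1)$ if $\theta=1$ and $(b_2,b_3+a_1)$ if $\theta=2$. Then $\rho^{\mathsf{MaxL}}=\log(3/2)$ and $D_{\max}=4/3=d(\log3)$, and $\log 3<2$. □

**Theorem 3.** In the collusion-free setup, $m^{\mathsf{MIL}}(\rho)\ge M\Psi_{N,K}(2^{-\rho})$ for all $M$ and $\rho\ge0$. For fixed $N$, $K$ and $\rho>0$,

$$\lim_{M\to\infty}\frac{m^{\mathsf{MIL}}(\rho)}M=\Psi_{N,K}(2^{-\rho}).$$

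*Proof.* The lower bound is Lemma 2. For the upper bound we choose a distribution of levels for the scheme of Section III-A.

Let $x=2^{-\rho}$ and $\eta>0$. Being convex, $\Psi$ is continuous at $x$. There is therefore a family with $\sum_iw_i\le1$ and

$$x'\triangleq\sum_iw_iG(p^i)>x,\qquad\bar C\triangleq\sum_iw_iC(p^i,r^i)<\Psi(x)+\eta .$$

Raising entries of $r^i$ only lowers $\bar C$, so we may assume $\sum_lr^i_l=K$. After a small perturbation preserving these conditions, all $r^i_l$ are rational. Let $b$ be a common denominator divisible by $N$. None of these choices depends on $M$.

Introduce labels $(i,n)$, for $n\in[1:N]$, with probability $\nu(i,n)=w_ip^i_n$ and level $r^i_n$. One further label carries the remaining probability and has level $1$. The client assigns labels as follows.

- The undesired files receive independent labels from $\nu$, common to all servers. These are conditioned on the event $\mathcal E$ that their values of $\log(1/\text{level})$ sum to at most $M(\bar C+\eta)\log(1/\alpha)$.
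- Independently, the client draws $i$ with probability $\pi_i=w_iG(p^i)/x'$. The desired file receives the labels $(i,1),\dots,(i,N)$ at the $N$ servers, in uniformly random order.

The resulting levels satisfy both conditions of Section III-A. Under $\nu$, the mean of $\log(1/\text{level})$ is $\bar C\log(1/\alpha)$. Hence $\Pr(\mathcal E)\to1$ by the law of large numbers.

Let $X_l$ be the vector of labels at server $l$, which determines $Y_l$. By Lemma 1,

$$\begin{aligned}
I(\theta;Q_l)\le I(\theta;X_l)&\le\frac1M\sum_k\mathrm{KL}\big(\mathsf P_{X_l|\theta=k}\,\big\|\,\nu^{\otimes M}\big)\\
&=\log\frac1{\Pr(\mathcal E)}+\sum_{i,n}\frac{\pi_i}N\log\frac{\pi_i}{Nw_ip^i_n}\\
&=\log\frac1{\Pr(\mathcal E)}+\log\frac1{x'} .
\end{aligned}$$

This is below $\rho$ for large $M$. By (4), every outcome has

$$\mu(D_{\max})\le M(\bar C+\eta)+\frac{\log(bK^2)}{\log(1/\alpha)}.$$

Divide by $M$, let $M\to\infty$, and then let $\eta\to0$. ∎

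**Remark 2.** The scheme of [1] on $m\ge2$ files has leakage $\log(M/m)$ under both metrics. It is optimal under maximal leakage. Under a fixed positive mutual information leakage, Lemma 3 and Theorem 3 show that it is suboptimal for large $M$.

A similar contrast is known in the hypercube. Subcubes minimize the edge boundary, while Hamming balls asymptotically solve the spectral version of the problem, posed by Friedman and Tillich [18]. The function $\Phi$ also describes Samorodnitsky's solution of the latter [17]. Our proofs do not use these results. □

## IV. Extensions to $T$-Collusion & Total Download

### A. Fixed-length WPIR with $T$-collusion

Let $\gamma=\gcd(N,T)$, $N'=N/\gamma$ and $T'=T/\gamma$, so that $\alpha=T'/N'$. Split the servers into $N'$ groups of size $\gamma$ and place the groups on a cycle. For $i\in[1:N']$, let $\mathcal T_i$ be the union of the $T'$ consecutive groups starting at group $i$. Each $\mathcal T_i$ is an observer, and each server lies in exactly $T'$ of them. Define

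$$f_{i,v}(k)\triangleq1-\frac{N-T}{T}\,H(A_{\mathcal T_i}\mid W_{[1:k]},Q_{\mathcal T_i}=v).$$

These profiles are nondecreasing and end at $1$. We abbreviate $f_i$, $x_i$ and $y_i$ as before.

**Claim 2.** Every outcome satisfies

$$\sum_{i=1}^{N'}x_i\le T'\min_iy_i.\tag{8}$$

Moreover, Claim 1 holds for these observers with $(N',T')$ in place of $(N,K)$, and with $D$ and $D_{\max}$ unchanged.

*Proof.* Shearer's inequality [19] states that if each variable lies in $T'$ of a collection of sets, then the entropies of the sets sum to at least $T'$ times the joint entropy. Conditioned on the outcome, it gives for every $i'$

$$\sum_iH(A_{\mathcal T_i}|W_{[1:k-1]})\ge T'H(A_{[1:N]}|W_{[1:k-1]})\ge T'\big(1+H(A_{\mathcal T_{i'}}|W_{[1:k]})\big).$$

The corresponding step in [4] uses Han's inequality. Multiplying by $(N-T)/T=(N'-T')/T'$ gives (8). This implies part 2 of Claim 1, from which part 3 was deduced.

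For part 1, use $H(A_{\mathcal T_i})\le\sum_{l\in\mathcal T_i}\ell_l$. The right side is at most $\alpha D_{\max}$, and its average over $i$ is $\alpha D$. ∎

**Theorem 4.** Theorems 1 and 2 hold in the $T$-collusion setup, with $\alpha=T/N$. In this setup, $m^{\mathsf{MIL}}(\rho)\ge M\Psi_{N',T'}(2^{-\rho})$ for all $M$ and $\rho\ge0$.

*Proof.* The proofs of (6) and Lemma 2 use only Claim 1 and the fact that profiles are nondecreasing and end at $1$. They therefore apply to the observers $\mathcal T_1,\dots,\mathcal T_{N'}$.

Each of these observers has maximal leakage at most $\rho^{\mathsf{MaxL}}$. Together with Observation 1, this gives the first assertion.

If the servers are arranged uniformly at random, each $\mathcal T_i$ is a uniform $T$-set. Some arrangement thus has $\frac1{N'}\sum_iI(\theta;Q_{\mathcal T_i})\le\rho^{\mathsf{MIL}}$. Applying the proof of Lemma 2 to it gives the second assertion. ∎

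Thus collusion and coding with $K=T$ have equal capacities at every maximal leakage $\log(M/m)$, $m\in[1:M]$. Mutual information can distinguish them.

**Theorem 5.** Let $N=2T$ with $T\ge2$, and fix $\rho>0$. For all sufficiently large $M$, the fixed-length capacity under $\rho^{\mathsf{MIL}}\le\rho$ is strictly larger for $(N,T)$-MDS-coded servers than for $T$-colluding replicated servers. The two effective numbers of files differ by at least a positive constant times $M$.

*Proof.* Here $(N',T')=(2,1)$. By Theorems 3 and 4, it suffices to show that $\Psi_{2T,T}(x)<\Phi(x)$ for $x\in(0,1)$.

For small $\epsilon>0$, put $x_\epsilon=x(1-\epsilon^2)^{-1/N}<1$. Choose $t<1/2$ with $2\sqrt{t(1-t)}=x_\epsilon$, and put $a=1-t$. Let

$$r=\big(a(1+\epsilon),\,a(1-\epsilon),\,\underbrace{a,\dots,a}_{T-2},\,\underbrace{t,\dots,t}_{T}\big),\qquad p=r/T .$$

Since $a$ stays bounded away from $1$ as $\epsilon\to0$, this is a component for small $\epsilon$. It has $G(p)=x$ and

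$$C(p,r)=h(t)-\frac aT\big[(1+\epsilon)\log(1+\epsilon)+(1-\epsilon)\log(1-\epsilon)\big]\le\Phi(x_\epsilon)-\frac{\epsilon^2\log e}N .$$

Here we used $a\ge1/2$ and the fact that the bracket is at least $\epsilon^2\log e$. Since $\Phi'\le\log e$ and $x_\epsilon-x=x\epsilon^2/N+O(\epsilon^4)$,

$$C(p,r)\le\Phi(x)-\frac{(1-x)\,\epsilon^2\log e}N+O(\epsilon^4).$$

This is below $\Phi(x)$ for small $\epsilon$. ∎

### B. Constraining only the total download

We now let the client distribute the download unevenly and at random, as the direct download in [1] does. Profiles may then be negative. Nevertheless, under maximal leakage this freedom is worth only a bounded number of files.

**Theorem 6.** Let $c=N/\gcd(N,T)-1$ for replicated storage with $T$-collusion, including $T=1$. Let $c=N+(2N+1)/\ln(1/\alpha)$ for MDS-coded storage. Every scheme with $\rho^{\mathsf{MaxL}}\le\rho$ satisfies, for all real $j\ge1$,

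$$\Pr\big(D\le d(j)\big)\le\frac{(j+c)\,2^\rho}M.\tag{9}$$

Consequently, for $0\le\rho\le\log M$, the infimum of the worst-case total download over such schemes is $d(j^*)$, where

$$M2^{-\rho}-c\le j^*\le\lceil M2^{-\rho}\rceil .$$

*Proof.* The consequence follows from (9) and Observation 1. To prove (9), we attach to every profile $f$ a score $g$ of budget $j+c$. We show that in every outcome $(k,q)$ with $D\le d(j)$, the average of $g(k)$ over the observers in use is at least $1$. Then (2) gives (9). Write $\delta=\alpha^j$. By part 1 of Claim 1, in such an outcome the average of $f(0)$ is at least $\delta$.

*Replicated storage.* Use the observers $\mathcal T_i$. For a profile $f$, let $k_0\in[0:M]$ be the first index with $f(k_0)\ge\alpha^{j-1}$. For $k\in[1:M]$, put

$$g(k)=\begin{cases}0,&k<k_0,\\ N',&k=k_0,\\ \log\big(f(k)/f(k-1)\big)\big/\log(1/\alpha),&k>k_0.\end{cases}$$

The sum is at most $N'+j-1=j+c$.

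In the outcome considered, $\sum_ix_i\ge N'\delta$, so (8) gives $y_i\ge\alpha^{j-1}$ for all $i$. Thus $k\ge k_0$ for every observer. If $k=k_0$ for one of them, that observer alone brings the average score to $1$. Otherwise all $x_i$ are positive, and part 3 of Claim 1 gives an average score of at least $1$.

*MDS-coded storage.* For a profile $f$, let $\beta=\max(0,-f(0))$ and $\tau=\max(\delta,\beta/(2N))$. Put

$$g(k)=\frac1{\ln(1/\alpha)}\int_{f(k-1)}^{f(k)}\frac{du}{\max(u,\tau)}+N\cdot\mathbf 1\big[f(k-1)<-\beta/2\le f(k)\big].$$

The indicator is nonzero for at most one $k$. The integrals sum to at most

$$\frac\beta\tau+\int_0^1\frac{du}{\max(u,\delta)}\le2N+1+\ln\frac1\delta .$$

Hence $g$ has budget $j+c$.

In the outcome considered, we are done if the indicator is nonzero at some server, so assume it is not. Order the servers so that $y_1\le\dots\le y_N$, and put $t=y_K$. Claim 1 gives

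$$Kt\ge\sum_{l\le K}y_l\ge\sum_lx_l\ge N\delta+\sum_l\big(x_l-f_l(0)\big).\tag{10}$$

In particular, $\alpha t\ge\delta>0$.

We next show that $Kt\ge\beta_l/2$ whenever $\beta_l>0$. If $x_l\ge-\beta_l/2$, then $x_l-f_l(0)\ge\beta_l/2$ and (10) applies. Otherwise $y_l<-\beta_l/2$, because the indicator vanishes. In that case $l<K$, and (10) gives $0<\sum_{n\le K}y_n\le Kt-\beta_l/2$. We conclude that $\tau_l\le\alpha t$ for every $l$.

Let $\varphi$ be the increasing concave function with $\varphi'(u)=1/\max(u,\alpha t)$ and $\varphi(\alpha t)=0$. Then $\varphi(t)=\ln(1/\alpha)$. Put $x'_l=t-(y_l-x_l)$ for $l\le K$, and $x'_l=x_l$ for $l>K$. We have

$$\ln(1/\alpha)\,g_l(k)\ge\varphi(y_l)-\varphi(x_l)\ge\varphi(t)-\varphi(x'_l).$$

The first inequality uses $\tau_l\le\alpha t$. The second uses concavity for $l\le K$ and monotonicity for $l>K$.

By part 2 of Claim 1, $\sum_lx'_l\le Kt=N\alpha t$. Jensen's inequality therefore gives $\sum_l\varphi(x'_l)\le0$. Summing over $l$ yields $\sum_lg_l(k)\ge N$, as required. ∎

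**Remark 3.** When $T$ divides $N$, the constant $c=N/T-1$ in (9) cannot be replaced by a smaller one independent of $M$. A direct download from a random server has $D=d(1)$ and $2^{\rho^{\mathsf{MaxL}}}=1+\alpha(M-1)$, so the right side of (9) at $j=1$ tends to $1$.

Inequality (9) also shows that the rarity of the direct download in [1] is unavoidable. For fixed $\rho$, in any scheme, the download falls below $1/(1-\alpha)$ by a fixed margin with probability only $O(1/M)$. □

## V. Conclusion

With fixed-length answers, a maximal leakage of $\rho\le\log M$ bits is worth as much as dividing the number of files by $2^\rho$, up to rounding. This holds for replicated, MDS-coded and colluding servers, and the Sun-Jafar-type schemes of [1] with a fixed $M'\ge1$ are exactly optimal. A fixed positive mutual information leakage is worth strictly more when the servers do not collude and $M$ is large, and (7) determines how much.

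Three questions remain open. We have not found the exact maximal leakage capacity between the points $\log(M/m)$, where Remark 1 shows that other schemes can do better than rounding. For $T\ge2$ under mutual information, we have a converse but no matching scheme. Finally, our scheme uses files of size exponential in $M$, and we have not determined the trade-offs under a limit on the file size.
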